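# FINITELY CONVERGENT ALGORITHMS THAT OBSERVE ONLY RESIDUALS AND THEIR APPLICATION TO ADAPTIVE SYSTEMS WITH UNKNOWN VARIABLE GAIN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inequalities $f_t(x)<1$ in $\mathbb R^n$ arrive one at a time. The functions are $M$-Lipschitz, and they are star-convex about a common point of the unit ball at which they are nonpositive. Each is chosen with knowledge of the past but not of the current random trial point, and only its value at that point is reported. We prove that, for $M\ge Cn$, the least expected number of violations over infinite time is $n^3\log^3M$, up to powers of $\log(n\log M)$. An explicit algorithm loses one further factor of $n$. The method also gives a necessary and sufficient condition on a class of ideal controls for adaptation, at every accuracy, from the size of the miss alone.

**1°.** In Yakubovich's method [1], the goal of an adaptive system is written as an infinite sequence of inequalities that have a common solution with a margin. The system is corrected whenever the current inequality fails, and one wants as few corrections as possible. It is stressed in [1] that the inequalities may contain quantities the algorithm does not know, and an unknown positive scalar factor is treated there. We consider the limiting case, in which the whole function is unknown and only the residual is measured.

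Let $B$ be the closed unit ball of $\mathbb R^n$. Consider the system

$$f_t(x)<1,\qquad t=0,1,2,\dots \tag{1}$$

We assume that, for a known $M\ge1$ and an unknown $x_*\in B$ fixed before the run,

$$|f_t(x)-f_t(x')|\le M|x-x'|,\qquad f_t(x_*+s(x-x_*))\le s f_t(x) \tag{2}$$

for all $x,x'\in\mathbb R^n$ and $s\in[0,1]$. The second condition holds if $f_t(x_*)\le0$ and $f_t$ is convex, or merely star-convex about $x_*$.

At step $t$ the environment chooses $f_t$, knowing all earlier steps. The algorithm then draws a random point $x_t$ and learns the single number $f_t(x_t)$. Let $r$ be the total number of **violations**, that is, of steps with $f_t(x_t)\ge1$. We call the algorithm **finitely convergent** if it changes its stored data only at violations and $r<\infty$ almost surely. Let $R(n,M)$ be the infimum, over all algorithms, of the supremum of $\mathbf Er$ over all environments satisfying (2).

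In contrast to [1], the trial point remains random after the last correction. Randomization is needed, since a deterministic algorithm can be forced into $T$ violations for any integer $T<M^n$. Indeed, let $x_0,\dots,x_{T-1}$ be its trials when every answer is 1. By a comparison of volumes, some $x_*\in B$ is at distance at least $1/M$ from all of them. The functions $f_t(x)=|x-x_*|/|x_t-x_*|$ then produce these answers.

Put $L=\log(4nM)$.\* Theorems 1 and 2 show that, for $M\ge Cn$,

$$\frac{c\,n^3L^3}{\log^7(nL)}\le R(n,M)\le C\,n^3L^3\log^2(2n).$$

Theorem 3 gives an explicit algorithm, and Theorem 4 treats adaptive systems.

The quadratic inequalities $\varphi_t(x)=(K_t(x-a_t),x-a_t)<\alpha$ of [1], with $0\le K_t\le\varkappa I$ and $\varphi_t(x_*)<\rho^2\alpha$, take the form (1), (2) with $f_t=(\sqrt{\varphi_t/\alpha}-\rho)/(1-\rho)$. Theorem 1 of [1] uses gradients and gives $r\le M^2$. For convex functions with known subgradients, the method of centres of gravity [2] gives $r\le CnL$. Thus the loss of the gradient cubes this bound.

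Methods that use only values and are polynomial in $n$ and $L$ are known for one fixed convex function [3], and for star-convex functions that are fixed or sampled from a fixed distribution [4]. Arbitrarily changing convex functions are studied in bandit optimization [5], where the best regret over $T$ steps is $n^{3/2}\sqrt T$ up to logarithms [6,7,9]. For (1), this allows about $Mn^{3/2}\sqrt T$ violations. It yields neither finite convergence nor a logarithmic dependence on $M$.

\* The letters $C,c$ denote positive absolute constants, which may differ between formulas. Logarithms are natural. The rules of the environment are measurable and may be random.

**2°.** Put $\beta=1/L$ and $g_t=2f_t-1$. Define

$$F_t(x)=e^{-1}g_t(x)^\beta\ \text{ if } f_t(x)\ge1,\qquad F_t(x)=0\ \text{ otherwise}.$$

This compression of the range plays the part of the logarithm in [4]. At a violation $F_t\ge1/e$, and $F_t\le1$ on $B$.

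Call $y$ a **centre** of $f_t$ if $g_t(y+s(x-y))\le sg_t(x)$ for all $x$ and all $s\in[0,1]$. Every $y$ with $|y-x_*|\le1/(2M)$ is a centre, because (2) gives $f_t(y+s(x-y))\le sf_t(x)+(1-s)/2$. If $y$ is a centre, then $F=F_t$ satisfies

$$F(y+s(x-y))\le s^\beta F(x),\qquad 0\le s\le 1. \tag{3}$$

For $y\in B$, let $\mathcal K(y)$ be the convex set of Borel functions $F:B\to[0,1]$ that satisfy (3).

**Theorem 1.** *Under conditions (2) there is a finitely convergent algorithm for (1), with all trial points in $B$, such that*

$$\mathbf Er\le Cn^3L^3\log^2(2n).$$

*This remains true if $x_*$ is allowed to depend on the whole run.*

The algorithm keeps weights on candidate centres. The following lemma provides a trial after which any correction lowers the total weight, while the reciprocal weight of a true centre hardly grows in the mean.

**Lemma.** *Let $y_1,\dots,y_N\in B$, let $\mu$ be a positive probability vector, and write $\langle a\rangle=\sum\mu_ia_i$. For $0<\beta\le1$ and a sufficiently small absolute constant $c$, put*

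$$\eta=\frac{c\beta^2}{n^2\log^2(2n)},\qquad \mathcal A=\{a\in[-\tfrac12,\tfrac12]^N:\ \langle a+2a^2\rangle\le-\eta\}.$$

*For every $\varepsilon>0$ there is a random pair $(x,a)\in B\times\mathcal A$, with $a$ taking finitely many values, such that*

$$\mathbf E\,F(x)a_i\ge-\varepsilon\qquad\text{for all } i \text{ and all } F\in\mathcal K(y_i). \tag{4}$$

**Proof.** We first treat one given collection $F_i\in\mathcal K(y_i)$ and then apply the minimax theorem. Such duality is familiar in bandit problems [10]. Moving a random point towards a random candidate is an idea of [5].

*Step 1: flat points.* Let $\bar F=\sum\mu_iF_i$. At a point $x$ with $\bar F(x)>0$, put

$$\phi_i=F_i(x)/\bar F(x),\qquad b_i=\min(\phi_i-1,1),\qquad J=\langle(\phi-1)b\rangle\ge\langle b^2\rangle.$$

Call $x$ *flat* if $\bar F(x)>0$ and $J<32\eta$. Since $\min(1,|\log\phi_i|)\le2|b_i|$, at a flat point

$$\langle\min(1,|\log\phi|)^2\rangle\le128\eta. \tag{5}$$

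At every other point there is a vector $a(x)\in\mathcal A$, Borel in $x$, with

$$\sum\mu_iF_i(x)a_i(x)=0. \tag{6}$$

If $\bar F(x)=0$, take all $a_i=-1/4$. Otherwise put $\theta=\langle\phi b\rangle=J+\langle b\rangle$ and $a=(b-\theta)/16$, so that (6) holds. We have $\langle b\rangle=-\langle(\phi-2)_+\rangle\in[-J,0]$, whence $0\le\theta\le\min(J,1)$. Therefore $|a_i|\le1/8$, $\langle a\rangle=-J/16$ and $\langle a^2\rangle\le J/64$. This gives $\langle a+2a^2\rangle\le-J/32\le-\eta$.

*Step 2: passage to a cone.* Consider the vectors $(1,y_i)\in\mathbb R^{n+1}$. We use the Barthe–Forster theorem in the form of [11, Corollary 4.20]. It gives a subspace $W$, of some dimension $d\ge1$, that contains vectors of total $\mu$-weight $p\ge d/(n+1)$. It also gives a scalar product on $W$ in which the normalizations $u_i$ of these vectors satisfy

$$\sum\nu_iu_iu_i^*\ge I/(2d),\qquad \nu_i=\mu_i/p.$$

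Let $\mathcal C\subset W$ be the cone generated by the $u_i$, with the origin removed. For $z=(z^0,z')\in\mathcal C$, put $\pi z=z'/z^0\in B$ and $H_i(z)=(z^0)^\beta F_i(\pi z)$. If $\tau\ge0$, then $\pi(z+\tau u_i)=y_i+s(\pi z-y_i)$ with $s=z^0/(z+\tau u_i)^0$. Hence, writing $\bar H=\sum\mu_iH_i$, we obtain from (3)

$$H_i(z+\tau u_i)\le H_i(z),\qquad \bar H(2z)=2^\beta\bar H(z). \tag{7}$$

Fix a probability measure on $\mathcal C$ equivalent to $d$-dimensional Lebesgue measure there, and let $\lambda$ be its image under $\pi$. The measure $\lambda$ does not depend on the $F_i$.

*Step 3: the non-flat points have positive $\lambda$-measure.* Suppose the contrary. Put $\Delta_i(z)=\min(1,|\log\phi_i(\pi z)|)$ if $z\in\mathcal C$ and $\pi z$ is flat, and put $\Delta_i(z)=0$ elsewhere in $W$. By (5),

$$\sum\nu_i\Delta_i(z)^2\le128\eta/p\qquad\text{for all } z\in W. \tag{8}$$

We construct a random path from a point to its double. Let $m=\lceil Cd\log(2d)\rceil$ and $K=\sqrt{(m-1)/(64d)}$. Draw independently indices $i_1,\dots,i_m$ with law $\nu$ and numbers $\tau_1,\dots,\tau_m$ with law $N(K,1)$. Put

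$$z_j=\sum_{k\le j}2\tau_ku_{i_k}+\sum_{k>j}\tau_ku_{i_k},\qquad j=0,\dots,m.$$

Then $z_j=z_{j-1}+\tau_ju_{i_j}$ and $z_m=2z_0$. Let $\mathcal G$ be the event that, for every $j\ge1$,

$$0<\tau_j<2K,\qquad \Sigma_j:=\sum_{k\ne j}u_{i_k}u_{i_k}^*\ge16K^2I.$$

We use the matrix Chernoff inequality [12]: if a sum of independent nonnegative $d\times d$ matrices of norm at most 1 has mean at least $hI$, then it is at least $hI/2$ except with probability $de^{-h/8}$. Here $h=32K^2$. So $\mathcal G$ fails with probability at most $m(2e^{-K^2/2}+de^{-4K^2})$, which is at most $1/2$ for large $C$.

Given indices for which the $u_{i_k}$ span $W$, each $z_j$ has a density. Thus, almost surely on $\mathcal G$, all $z_j$ lie in $\mathcal C$ and have flat projections. By (7),

$$\phi_{i_j}(\pi z_j)\bar H(z_j)\le\phi_{i_j}(\pi z_{j-1})\bar H(z_{j-1}).$$

Taking logarithms and summing, we find

$$\beta\log2\le\sum_{j=1}^m\left[\Delta_{i_j}(z_{j-1})+\Delta_{i_j}(z_j)\right]. \tag{9}$$

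(If some term on the right equals 1, then (9) is trivial. Otherwise no logarithm has been truncated.)

Fix $j$, and condition on indices $i_k$, $k\ne j$, for which $\Sigma_j\ge16K^2I$. The vector $S=z_{j-1}-\tau_ju_{i_j}$ is Gaussian with covariance at least $\Sigma_j$, and it is independent of $(i_j,\tau_j)$. If $|v|\le4K$, the density of the law of $S+v$ relative to that of $S$ has second moment at most $e$. The Cauchy–Schwarz inequality gives

$$\mathbf E\Delta_i(S+v)\le(e\,\mathbf E\Delta_i(S)^2)^{1/2}.$$

Take $v=\tau_ju_i$ and $v=2\tau_ju_i$, average over $i$ with law $\nu$, and use (8). Each of the $2m$ terms in (9) then has integral at most $(128e\eta/p)^{1/2}$ over $\mathcal G$. Consequently

$$\tfrac12\beta\log2\le2m(128e\eta/p)^{1/2}.$$

Since $m^2/p\le Cn^2\log^2(2n)$, this is false when the constant in $\eta$ is small enough.

*Step 4: minimax.* The collections $(F_i)$ with $F_i\in\mathcal K(y_i)$ form a bounded convex subset of $L^2(\lambda)^N$. This subset is closed: a convergent sequence has an almost everywhere convergent subsequence, and pointwise upper limits preserve (3). It is therefore weakly compact.

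The products $h(x)a(x)$, where $h$ is a bounded probability density with respect to $\lambda$ and $a:B\to\mathcal A$ is Borel, also form a convex set. On these two sets consider the bilinear form

$$\int h\sum\mu_iF_ia_i\,d\lambda.$$

By Step 3 and (6), for each $(F_i)$ some product $ha$ makes it zero. By the minimax theorem for a continuous bilinear form on convex sets, one of which is compact [13], a single product $ha$ makes it at least $-\frac\varepsilon2\min\mu_i$ for all $(F_i)$.

Draw $x$ from $h\,d\lambda$ and take $a=a(x)$. Setting all but one of the $F_i$ equal to zero gives (4) with $\varepsilon/2$. Finally, round $a$ to a finite $\varepsilon/2$-net of $\mathcal A$. ∎

**Proof of Theorem 1.** Take a $1/(2M)$-net $y_1,\dots,y_N$ in $B$ with $N\le(5M)^n$, and start with weights $w_i=1/N$. At step $t$ draw $(x_t,a)$ from the lemma, with $\mu$ proportional to $w$ and $\varepsilon_t=2^{-t-2}$. With probability $F_t(x_t)$ make the correction

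$$w_i\longleftarrow w_i/(1-a_i),\qquad i=1,\dots,N. \tag{10}$$

Only finitely many weight vectors can occur at each step, so this rule is measurable. Since $(1-a)^{-1}\le1+a+2a^2$ for $|a|\le1/2$, a correction multiplies $\sum w_i$ by at most $1-\eta$.

Let $k_t$ be the number of corrections before step $t$. Let $Z_t$ be the sum of $1/w_i$ over those $i$ for which $y_i$ is a centre of all of $f_0,\dots,f_{t-1}$. There is at least one such $i$, so $Z_t\ge e^{\eta k_t}$. By (4), $\mathbf EZ_{t+1}\le(1+\varepsilon_t)\mathbf EZ_t$. Therefore

$$\mathbf Ee^{\eta k_t}\le2N^2,\qquad \mathbf Ek_t\le\eta^{-1}\log(2N^2)$$

for all $t$. Each violation causes a correction with probability at least $1/e$. Hence $\mathbf Er\le e\eta^{-1}\log(2N^2)$, as required. ∎

**3°.** We next show that neither cube can be lowered.

**Theorem 2.** *Let $M\ge Cn$. For every algorithm there is an environment with convex functions satisfying (2) for which*

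$$\mathbf Er\ge c\,n^3L^3/\log^7(nL).$$

*If $n\ge128\log(nL)$, the exponent 7 can be replaced by 2.*

The proof hides the solution behind a change of order about $1/n$ in a convex function. This idea comes from [8]. According to [7], it is used in [9] to obtain a regret lower bound of order $n^{3/2}\sqrt T/\log n$. We choose the function so that its logarithm is exactly linear in the solution, and mask it by an unknown factor as in Theorem 2 of [1].

**Proof.** Put $\ell=\log M$, so that $\ell\le L\le3\ell$. Put also $b=\sqrt{8\log(n\ell)}$ and $\sigma=\ell/(16b)$. Let $\zeta_t$ be independent standard normal variables. We construct random environments, so the internal randomness of the algorithm may be regarded as fixed.

*Case 1: $n\ge16b^2$.* Put $\kappa=16b/n$, so that $\kappa b\le1$. For a vector $z$ with $n/4\le|z|^2\le2n$, write $s(\xi)=\sqrt{1+|\xi|^2}$ and $w(\xi)=(\xi,z)/s(\xi)$. Define

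$$\Psi_z(\xi)=\sup_{\xi':\,|w(\xi')|\le b}e^{-\kappa w(\xi')}\left[(1+\kappa w(\xi'))\frac{1+(\xi',\xi)}{s(\xi')}-\kappa(\xi,z)\right].$$

This function is convex, with Lipschitz constant at most $e(2+\kappa|z|)\le21$. At $\xi=z$ the bracket is at most $2(1+b)-4b\le0$, so $\Psi_z(z)\le0$. Moreover,

$$\Psi_z(\xi)=s(\xi)e^{-\kappa w(\xi)}\qquad\text{if } |w(\xi)|\le b. \tag{11}$$

Indeed, the inequalities $1+(\xi',\xi)\le s(\xi')s(\xi)$ and $1+u\le e^u$ bound every term of the supremum by the right side. Equality holds at $\xi'=\xi$.

Consider first an auxiliary run. Draw $y$ from $N(0,\Sigma_0)$, where $\Sigma_0=I/(4n)$. Suppose that its conditional law before step $t$ is $N(m_t,\Sigma_t)$. Let $\Pi_t$ be the spectral projection of $\Sigma_t$ for the eigenvalues not less than $M^{-1/2}/(4n)$. Put

$$P_t=\Sigma_t^{-1/2}\Pi_t,\quad z_t=P_t(y-m_t),\quad \xi_t=P_t(x_t-m_t),\quad w_t=(\xi_t,z_t)/s(\xi_t).$$

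The algorithm receives the answer

$$\lambda_ts(\xi_t)e^{-\kappa w_t},\qquad \lambda_t=\exp(1+\ell/16+\sigma\zeta_t).$$

Given the past, $z_t$ has law $N(0,\Pi_t)$, and $w_t$ is a centred normal variable of variance at most 1. The logarithm of the answer is a known affine function of $y$ plus $\sigma\zeta_t$. So the next conditional law is again normal, with

$$\Sigma_{t+1}\le\Sigma_t,\qquad \det\Sigma_t/\det\Sigma_{t+1}\le1+\kappa^2/\sigma^2.$$

If $\operatorname{rank}\Pi_t<n/2$, then $\log(\det\Sigma_0/\det\Sigma_t)>n\ell/4$. Hence the rank is at least $n/2$ for all

$$t\le T:=\frac{n\ell\sigma^2}{4\kappa^2}=2^{-18}\frac{n^3\ell^3}{b^4}.$$

For such $t$, each of the three conditions

$$|\zeta_t|\le b,\qquad n/4\le|z_t|^2\le2n,\qquad |w_t|\le b \tag{12}$$

fails with probability at most $2e^{-b^2/2}=2(n\ell)^{-4}$. For the middle condition this follows from the chi-square tail bound $e^{-n/32}+e^{-n/8}$. Also $\mathbf P(|y|>1)\le1/4$. So, with probability at least $1/2$, we have $y\in B$ and (12) for all $t\le T$.

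The true environment takes $x_*=y$ and

$$f_t(x)=\lambda_t\Psi_{z_t}(P_t(x-m_t)).$$

It does so while $t\le T$, the first two conditions in (12) hold at the current step, and all three held at earlier steps. After that it takes $f_t=0$. If $y\notin B$, it takes $x_*=0$ and $f_t=0$ throughout.

The Lipschitz constants are at most $21\cdot eM^{1/8}\cdot2\sqrt n\,M^{1/4}\le M$, so (2) holds. On the event just described, (11) shows that the two runs coincide and that every answer is at least $\lambda_t/e\ge1$. Hence $\mathbf Er\ge T/2$.

*Case 2: $n<16b^2$.* Here it suffices to use one coordinate. Since $\ell$ is large, $n\le\ell$ and $\sigma\ge1$. Draw $y$ uniformly from $[0,1]$ and put

$$f_t(x)=\lambda_t|x^{(1)}-y|,\qquad \lambda_t=\exp(\ell/2+\sigma\zeta_t),\qquad d_t=|x_t^{(1)}-y|.$$

For the moment we ignore the Lipschitz restriction. Let

$$T=\lceil\ell^3\rceil,\quad h=\lceil\ell^4\rceil^{-1},\quad N=\left\lceil\frac{\sigma^2}{5\log^2(2/h)}\right\rceil,\quad J=\left\lfloor\frac{\ell}{8\log(1/h)}\right\rfloor.$$

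Fix an integer $k\ge0$ and consider the first $T$ steps. Stop the run, before the answer is given, at the first step with $d_t\le h^{k+2}$ or at the $N$-th step with $d_t\le h^k$, whichever comes first. Let $E_k$ be the event that it stops with $d_t\le h^{k+2}$.

Divide $[0,1]$ into cells of length $h^{k+1}$, and let $y'$ be the left end of the cell containing $y$. Compare the run with one whose answers are $\lambda_td_t'$, where $d_t'=\max(|x_t^{(1)}-y'|,h^{k+1})$. In that run $y$ is uniform in its cell given all the trials, so $E_k$ has probability at most $2Th$.

We have $|\log(d_t/d_t')|\le2h$ if $d_t>h^k$, and $|\log(d_t/d_t')|\le\log(2/h)$ if $h^{k+2}<d_t\le h^k$. By the chain rule, the relative entropy between the two joint laws of $y$ and the stopped run is at most

$$\frac{(N-1)\log^2(2/h)+4Th^2}{2\sigma^2}\le\frac18.$$

Pinsker's inequality gives $\mathbf P(E_k)\le2Th+1/4\le1/3$.

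If $E_k$ fails, then either all $T$ steps have $d_t>h^{k+2}$, or at least $N$ steps have $h^{k+2}<d_t\le h^k$. Let $J'$ be the number of $k\in\{0,2,\dots,2J-2\}$ for which $E_k$ fails. Then $\mathbf EJ'\ge2J/3$. Since $NJ\le T$, at least $NJ'$ steps have $d_t>h^{2J}\ge M^{-1/4}$.

The true environment switches to $f_t=0$ as soon as $|\zeta_t|>b$. Before step $T$ this happens with probability at most $1/6$. Until it happens, $M^{1/4}\le\lambda_t\le M$, so (2) holds and the steps just counted are violations. Thus

$$\mathbf Er\ge NJ/2\ge c\,\ell^3/\log^4(n\ell)\ge c\,n^3\ell^3/\log^7(n\ell).\qquad∎$$

**4°.** The algorithm of Theorem 1 stores exponentially many weights and relies on an existence argument. We now give an explicit algorithm that stores a vector $m$, a matrix $A>0$, a number $h$ and two counters. Sampling on a sphere goes back to [14], and Gaussian weights with quadratic updates are used, for example, in [6].

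Write $z(y)=A^{1/2}(y-m)$ and $V(y)=|z(y)|^2-h$. To **absorb** a quadratic polynomial $G(y)$, multiply the density of $N(m,A^{-1})$ by $e^{-G}$ and normalize. Take the parameters of the resulting normal law as the new $m$ and $A$, and add the increment of $\log\det A$ to $h$. The formula for the normal density shows that $V$ changes by

$$\Delta V(y)=2G(y)+2\log\mathbf Ee^{-G(Y)},\qquad Y\sim N(m,A^{-1}). \tag{13}$$

With a sufficiently small $c$, put

$$a=\frac1{5\sqrt n},\qquad \kappa=\frac{a\beta}{2n},\qquad b=a+\kappa,\qquad \gamma=\frac{c\kappa}{\log(8nL)}.$$

The first stage begins with $m=0$, $A=I/4$, $h=2n$. At each step, toss a fair coin to decide whether $\omega$ is drawn uniformly from the unit sphere or from the unit ball. Try $x_t=m+aA^{-1/2}\omega$. With $z=z(y)$ and $w=(\omega,z)$, put

$$G=\begin{cases}(1+bw)(w-a)&\text{for the sphere},\\[2pt] \dfrac an\left[(n+\beta)(1+bw)+bw\right]-\dfrac bn|z|^2&\text{for the ball}.\end{cases}$$

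After a violation, absorb $\gamma F_t(x_t)G$. Then apply the following rules until neither is applicable.

(i) If $h\ge10n$, replace $A$ by $(n/h)A$, set $h=2n$, and begin a new stage.

(ii) Otherwise, if $A$ has a unit eigenvector $v$ with eigenvalue less than $e^{-4}$, absorb $(v,y)^2/2$.

Return at once to the initial state, resetting the counters, if $F_t(x_t)>e^2$, if more than $2L$ stages have begun, or if one stage contains more than $1+20en/(\gamma\kappa)$ violations.

Rules (i) and (ii) preserve an eigenbasis of $A$, and (ii) applies at most $n$ times in succession. So, in exact real arithmetic, a correction costs one $n\times n$ eigendecomposition and a number of operations polynomial in $n$ and $L$.

**Theorem 3.** *Under conditions (2) this algorithm is finitely convergent, and*

$$\mathbf Er\le Cn^4L^3\log(8nL).$$

**Proof.** We first show that, if $y$ is a centre of $f_t$ and $|z(y)|^2\le10n$, then

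$$\mathbf E\,F_t(x_t)G(y)\le0. \tag{14}$$

Use the coordinates $\xi=z(x)$, and let $F$ denote $F_t$ in these coordinates. On the ball $\Omega=\{|\xi|\le a\}$ the function $\psi(\xi)=1+(b/a)(\xi,z)$ is nonnegative, because $b|z|\le1$. With $\nu$ the outer normal, we claim that

$$\int_{\partial\Omega}F\psi\,(\xi-z,\nu)\,dS\ \ge\ \int_\Omega F\left[(n+\beta)\psi+(\nabla\psi,\xi-z)\right]d\xi. \tag{15}$$

Pass to polar coordinates with pole $z$ and radius $\varrho$. By (3), the function $\chi=F\varrho^{-\beta}$ is nondecreasing on each ray. Put $k=\varrho^{n+\beta}\psi\ge0$. A ray that meets $\Omega$ in $[\varrho_1,\varrho_2]$ contributes $\chi k\big|_{\varrho_1}^{\varrho_2}$ to the left side and $\int\chi k'\,d\varrho$ to the right side. The difference is $\int k\,d\chi\ge0$, which proves (15). Dividing (15) by the area of $\partial\Omega$, which is $(n/a)\operatorname{vol}\Omega$, gives (14).

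Next, for every $\omega$ and in both cases, $\mathbf EG(Y)=\kappa$. Write $G=(Qz,z)+(p,z)+\text{const}$. Then $\operatorname{tr}Q^2\le1$ and $|p|\le1$. For $0\le s\le1/4$, the Gaussian integral gives

$$\log\mathbf Ee^{-sG(Y)}=-s\kappa+s\operatorname{tr}Q-\tfrac12\log\det(I+2sQ)+\tfrac{s^2}2\left((I+2sQ)^{-1}p,p\right)\le-s\kappa+3s^2. \tag{16}$$

We follow the $2n$ centres $y=x_*\pm e_i/(2M)$, where the $e_i$ are the coordinate vectors. They satisfy $|y|\le2$, so initially $V(y)\le-n$. By (13), rule (ii) changes $V(y)$ by at most $4-\log(1+e^4)<0$. Rule (i) turns the inequality $V(y)\le0$ into $V(y)\le-n$.

Let $j$ be the number of violations so far in the current stage, and put

$$U(y)=V(y)+\gamma\kappa j/(2e).$$

Call an attempt, that is, a run from the initial state, *regular* as long as $U(y)\le0$ for all $2n$ points. Before each trial of a regular attempt, $h<10n$ and $A\ge e^{-4}I$. The $2n$ points, and by convexity $x_*$, then satisfy $|z|^2\le10n$. Hence $|x_t-x_*|\le25\sqrt n$, so $g_t(x_t)\le(4nM)^3$ and $F:=F_t(x_t)\le e^2$.

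By (13), (16) and the bound $F\ge1/e$ at a violation,

$$\Delta U\le2\gamma FG-2\gamma F\kappa+6\gamma^2F^2+\tfrac12\gamma\kappa F\le\gamma F(2G-\kappa).$$

Here $|2G-\kappa|\le C\sqrt n$. Put $\lambda=n^{-1}\log(8nL)$, so that $\lambda\gamma=c\kappa/n$. From (14) and the inequality $e^u\le1+u+u^2$ for $|u|\le1$, we obtain for small $c$

$$\mathbf Ee^{\lambda\Delta U}\le1-\lambda\gamma\kappa\,\mathbf EF+C\lambda^2\gamma^2n\,\mathbf EF\le1.$$

Thus within a stage $e^{\lambda U(y)}$, stopped when regularity is lost, is a supermartingale. Its initial value is at most $e^{-\lambda n}=(8nL)^{-1}$. By the maximal inequality and a union bound over the $2n$ points, regularity is lost in a given stage with probability at most $1/(4L)$. The whole attempt is therefore regular with probability at least $1/2$.

It remains to check that a regular attempt is never restarted. We have seen that $F\le e^2$. Before each trial $V>-10n$, so $j\le20en/(\gamma\kappa)$. A completed stage raises $\log\det A$ by $h-2n-n\log(h/n)\ge5n$. At the start of a stage, $|z|^2\le n$ for the $2n$ points, whence $A_{ii}\le4nM^2$. By Hadamard's inequality, the total rise of $\log\det A$ is at most $n\log(16nM^2)\le2nL$. So at most $1+2L/5\le2L$ stages begin.

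The expected number of attempts is thus at most 2. Each attempt contains at most $CnL/(\gamma\kappa)\le Cn^4L^3\log(8nL)$ violations. ∎

**Remark.** We do not know whether the bound of Theorem 1 can be attained in polynomial time. Nor do we know whether the factor $n^3$ is necessary when all the inequalities are quadratic.

**5°.** We turn to the synthesis problem of [1]. At step $t$ a robot reads a sensor value $\sigma_t$, draws a control $v_t\in\mathbb R^q$, and learns $f_t(v_t)$. Its goal is $f_t(v_t)<1$. The environment chooses $\sigma_t$ and $f_t$ before the draw. They may depend on the past in any way, in particular through the dynamics of the plant. To avoid questions of measurability, we take the set of sensor values to be countable.

A nonempty class $\mathfrak V$ of maps from sensor values to the unit ball of $\mathbb R^q$ is given. We assume that there is an unknown **ideal control** $V\in\mathfrak V$, fixed before the run, such that each $f_t$ satisfies (2) with $x_*=V(\sigma_t)$. Let $R(\mathfrak V,M)$ be the minimax expected number of violations. In the language of [1], the number of violations bounds the number of lost games. In this section $L=\log(4qM)$.

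In [1] the class is measured by a Kolmogorov width. We use instead the sequential fat-shattering dimension [15]. Consider a complete binary tree whose internal nodes carry triples $(\sigma,h,b)$, where $\sigma$ is a sensor value, $h\in\{1,\dots,q\}$ and $b\in\mathbb R$. A class *shatters* the tree at scale $\delta$ if, for each path from the root to a leaf, it contains a map $V$ with

$$V^{(h)}(\sigma)\ge b+\delta\ \text{ at every right turn},\qquad V^{(h)}(\sigma)\le b-\delta\ \text{ at every left turn}.$$

The *dimension* of the class is the supremum of the depths of such trees, and is $-1$ for the empty class. Let $D(\delta)$ be the dimension of $\mathfrak V$.

**Theorem 4.** *Under the assumptions of this section, with $\delta=1/(6M\sqrt q)$,*

$$\tfrac12D(1/M)\le R(\mathfrak V,M)\le Cq^2L^2\log^3(2qL)\,(D(\delta)+1).$$

*The lower bound holds even if the whole function $f_t$ is shown after each step. In particular, $R(\mathfrak V,M)$ is finite for every $M$ if and only if $D$ is finite at every positive scale.*

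**Proof.** For the lower bound, follow a uniformly random path in a tree shattered at scale $1/M$, and take the corresponding $V$. At the node $(\sigma,h,b)$, present $\sigma$ and $f_t(v)=1\mp M(v^{(h)}-b)$, with the upper sign for a right turn. Then $f_t(V(\sigma))\le0$, and any control is a violation with probability at least $1/2$.

For the upper bound, we combine the lemma with the dimension-reducing predictor of [15] and the device of weighted copies from [16]. Assume $D=D(\delta)<\infty$.

Given a nonempty $\mathfrak U\subset\mathfrak V$ and a sensor value $\sigma$, let $b_h$ be the supremum of those $b$ for which $\{U\in\mathfrak U:U^{(h)}(\sigma)\ge b\}$ has the same dimension as $\mathfrak U$. Call the $2q$ classes

$$\{U\in\mathfrak U:U^{(h)}(\sigma)\ge b_h+3\delta\},\qquad \{U\in\mathfrak U:U^{(h)}(\sigma)\le b_h-3\delta\}$$

the *children* of $\mathfrak U$. Each has smaller dimension than $\mathfrak U$. For the first kind this follows from the definition of $b_h$. If a child of the second kind had full dimension, we could join its tree with that of $\{U^{(h)}(\sigma)\ge b_h-\delta\}$ under the root $(\sigma,h,b_h-2\delta)$. This would give a deeper tree shattered by $\mathfrak U$.

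The *advice* of $\mathfrak U$ is the projection of $(b_1,\dots,b_q)$ onto the unit ball. If $V\in\mathfrak U$ lies in no child, the advice is within $3\delta\sqrt q=1/(2M)$ of $V(\sigma)$. It is then a centre of the current function.

The robot keeps a finite weighted list of classes, initially $\mathfrak V$ alone with weight 1. At step $t$ it applies the lemma to their advice, with $n=q$ and $\varepsilon_t=2^{-t-2}$, and uses the resulting point as $v_t$. With probability $F_t(v_t)$ it makes a correction. The existing weights change by (10), and each nonempty child of an entry of old weight $w$ is appended with weight $\eta w/(4q)$. A correction multiplies the total weight by at most $1-\eta/2$.

For the analysis, mark one entry containing $V$, initially $\mathfrak V$. Whenever a correction occurs and $V$ lies in a child of the marked entry, move the mark to that child. The number $j_t$ of moves never exceeds $D$. Let $w_t$ be the marked weight, and put

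$$Z_t=(\eta/4q)^{j_t}/w_t.$$

If $V$ lies in a child of the marked entry at step $t$, then $Z_{t+1}=Z_t$, whether or not a correction occurs. Otherwise the marked advice is a centre, and by (4) the conditional mean of $Z_{t+1}$ is at most $(1+\varepsilon_t)Z_t$. Which case holds is determined before the draw. Hence $\mathbf EZ_t\le2$, and the number $k_t$ of corrections satisfies

$$\mathbf Ee^{\eta k_t/2}\le2(4q/\eta)^D.$$

As in Theorem 1, $\mathbf Er\le2e\eta^{-1}(D\log(4q/\eta)+\log2)$. This gives the stated bound. ∎

Suppose that $\mathfrak V$ lies within $\delta/2$ of an $N$-dimensional space, in the supremum norm over $(\sigma,h)$. The approximants of the maps at the leaves of a shattered tree are $\delta$-separated and have norm at most 2. So $D(\delta)\le N\log_2(1+4/\delta)$, and Theorem 4 gives $Nq^2L^3$ violations up to powers of $\log(2qL)$. For the class of constant controls $N=q$. Theorem 2 then shows that, for $M\ge Cq$, the factor $q^2L^2$ in Theorem 4 is optimal up to such powers.

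Finally, consider the goal

$$|\Gamma_tv_t+d_t|^2<\varepsilon,$$

and suppose that the ideal control makes the left side at most $\rho^2\varepsilon$, where $0<\rho<1$. Theorem 6 of [1] gives a deterministic robot for this goal. It requires $\Gamma_t$ to be a known matrix times a scalar from a known positive interval, and it observes every component of the miss. Theorem 4 applies with

$$f_t(v)=\frac{|\Gamma_tv+d_t|/\sqrt\varepsilon-\rho}{1-\rho}$$

and any known $M\ge1$ such that $\|\Gamma_t\|\le M(1-\rho)\sqrt\varepsilon$. The matrices $\Gamma_t$ may be unknown, may be singular, and may change direction at every step. A randomized robot that measures only the length of its miss still loses finitely many games almost surely, provided that $D(\delta)<\infty$.
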